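\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\title{\LARGE \bf Sharp Bounds on the Region of Attraction of the Newton-Raphson Controller for Feedback Linearizable Flat Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the region of attraction of the Newton-Raphson controller with a flat predictor depends on the controller speed $\alpha$. The plants are globally linearizable by a static change of state and input, and are grouped into classes by a superlinear bound $\omega(\|\zeta\|)\|\zeta\|$ on the nonlinear term of the closed loop. For two or more inputs we determine, at every speed, the largest open set that is attracted for all plants of a class: it is the interior of the region of attraction of a differential inclusion. This can fail for one input. If the infinite-speed loop is stable, the norm is adapted to that loop, and $\alpha>\omega(0)$, the largest such ball has radius exactly $\omega^{-1}(\alpha)$ for two or more inputs, and $\omega^{-1}(\alpha+O(\sqrt\alpha))$ for one. A quadratic bound therefore gives a radius linear in $\alpha$, whereas the earlier estimate stays bounded. Under the same stability condition, almost every plant with an additive polynomial nonlinearity of even degree $p$ has a radius of exact order $\alpha^{1/(p-1)}$.
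\end{abstract}

\section{Introduction}
Output regulation of a nonlinear plant usually succeeds only from a limited set of initial states. Lyapunov functions give subsets of this region of attraction, but seldom reveal how much of it they miss. For a controller with an adjustable gain, this leaves open how large the gain really has to be in order to cover a prescribed operating range.

The Newton-Raphson controller of Wardi et al.\ \cite{wardi} has one such gain, the speed $\alpha$. It predicts the output a fixed time ahead and moves the input along a continuous Newton flow that drives the prediction to its target. A stability test for linear plants is given in \cite{wardi}. Approximate dynamic inversion \cite{hls} is a related scheme, which is analyzed by singular perturbations and has a proportional-integral realization \cite{thl}. Such an analysis shows that a sufficiently fast solver succeeds, without locating the region of attraction at a given speed. For PID control, Zhao and Guo showed that a superlinear plant can escape in finite time \cite{zg}. Zhao recently found exact gain regions for two uncertain classes with at least two inputs, where linear plants are the worst case \cite{zhao}.

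For differentially flat plants \cite{fliess}, the prediction can be computed from a linear model. Niu, Wardi and Abdallah \cite{niu} analyzed the resulting controller, and theirs is the work closest to ours. Their Proposition~1 asserts local stability, when the linear flat loop is stable, on a ball of radius $\delta<K_S\le\alpha K_L$. The last inequality bounds the estimate from above and does not show that the region grows. In fact $K_S$ stays bounded as $\alpha\to\infty$ (Section~III), and the assertion needs an additional hypothesis (Section~V). Ali Sabry and Notomista \cite{sabry} later applied the Newton flow to the flat input. They obtained $\alpha$-stability of the linear flat dynamics and convergence of a modified controller. Their law cancels the nonlinear term that limits the region of attraction in \cite{niu}.

We keep the controller of \cite{niu} and bound its region of attraction from both sides. The first part of the analysis concerns all globally linearizable plants whose nonlinear term obeys a given superlinear bound. With at least two inputs, we show that these time-invariant plants are as harmful as an arbitrary time-varying disturbance of the same size. This identifies the largest open region that the bound can guarantee (Proposition~1). When the infinite-speed loop is stable, a suitable norm gives the optimal radius in closed form, exactly for several inputs and to leading order in the speed for one (Proposition~2). The second part shows, under the same stability condition, that the growth rate is also exact for almost every plant with an additive polynomial nonlinearity of even degree (Proposition~3).

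\section{Output Regulation via the Newton-Raphson Flow}
This section recalls the controller and rewrites the closed loop. Throughout, $|\cdot|$ is the Euclidean norm or its induced matrix norm. The plant is
\begin{equation}\label{plant}
\dot x=f(x,u),\qquad y=h(x),
\end{equation}
with $x\in\mathbb R^N$ and $u,y\in\mathbb R^M$. As in \cite{niu}, it has a linear flat model.

\textbf{Assumption 1}: There are a $C^1$ diffeomorphism $\Phi$ of $\mathbb R^N$ and a $C^1$ map $\Gamma$, with $\Gamma(x,\cdot)$ a diffeomorphism of $\mathbb R^M$ for each $x$, such that $\Phi(0)=0$, $\Gamma(0,0)=0$, and $z=\Phi(x)$, $v=\Gamma(x,u)$ satisfy
\begin{equation}\label{flat}
\dot z=Az+Bv,\qquad y=Cz.
\end{equation}

Fix a horizon $T>0$, and put $R=\exp(AT)$ and $S=\int_0^T\exp(A\tau)B\,d\tau$. Holding $v$ constant over the horizon gives the flat predictor $g_f=CRz+CSv$.

\textbf{Assumption 2}: The pair $(A,B)$ is controllable and $CS$ is nonsingular.

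Controllability is the flatness of (\ref{flat}). The second condition is needed to define the controller, and it implies that $B$ is injective and $N\ge M$. The Dynamical Newton-Raphson Controller is
\begin{equation}\label{dnrc}
\dot u=-\alpha\Big(\frac{\partial g_f}{\partial u}\Big)^{-1}g_f,\qquad\alpha>0.
\end{equation}
Let $K=(CS)^{-1}CR$ and $A_c=A-BK$. At infinite speed $g_f=0$, and the loop is $\dot z=A_cz$. This loop is stable, for instance, for chains of at most four integrators \cite{niu,sabry}.

At finite speed we use the residual $w=(CS)^{-1}g_f$, that is,
\[
w=W(z,u):=\Gamma(\Phi^{-1}(z),u)+Kz.
\]
The map $(x,u)\mapsto\zeta:=(z,w)$ is a diffeomorphism fixing the origin. Equation (\ref{dnrc}) reads $(\partial_uW)\dot u=-\alpha w$, so the closed loop is
\begin{equation}\label{loop}
\dot z=A_cz+Bw,\qquad\dot w=-\alpha w+(\partial_zW)\dot z.
\end{equation}
Choose a matrix $D\in\mathbb R^{M\times N}$ as the nominal value of $\partial_zW$, and define the \emph{drift}
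\begin{equation}\label{drift}
e(\zeta)=(\partial_zW-D)(A_cz+Bw).
\end{equation}
Then (\ref{loop}) becomes
\begin{equation}\label{lin}
\dot\zeta=\bar A\zeta+\bar Be,
\end{equation}
\[
\bar A=\begin{bmatrix}A_c&B\\DA_c&DB-\alpha I\end{bmatrix},\qquad
\bar B=\begin{bmatrix}0\\I\end{bmatrix}.
\]
For $D=K$, the drift is the term $(\partial_x\Gamma)f$ of \cite{niu}, and $\bar A$ is their flat loop in the coordinates $(z,w)$. For $D=0$, it is the rate at which the motion of the plant changes the residual.

\section{Stability Analysis for Plants with a Given Drift Bound}
Fix $A,B,C,T,D$ and any norm $\|\cdot\|$ on $\mathbb R^{N+M}$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, strictly increasing and unbounded.

\textbf{Definition 1}: The class $\mathcal P$ consists of the plants that satisfy Assumption~1 with these $A,B,C$ and
\begin{equation}\label{bound}
|e(\zeta)|\le\varphi(\zeta):=\omega(\|\zeta\|)\|\zeta\|\quad\text{for all }\zeta.
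\end{equation}
A point is \emph{attracted} if every maximal solution starting there exists on $[0,\infty)$ and tends to $0$. We write $\mathcal R_\alpha$ for the set of points attracted for every plant in $\mathcal P$, and $\rho_\alpha$ for the supremum of the $r\geq0$ with $\{\|\zeta\|<r\}\subset\mathcal R_\alpha$. We write $\Omega_\alpha$ for the set of points attracted for the differential inclusion
\begin{equation}\label{incl}
\dot\zeta=\bar A\zeta+\bar Be(t),\qquad|e(t)|\le\varphi(\zeta(t)),
\end{equation}
in which $e(\cdot)$ is any measurable signal.

Since $\partial_zW$ is continuous, each plant satisfying Assumption~1 lies in such a class. The estimates used in \cite{niu} give a quadratic bound on the drift, corresponding to $D=K$, $\|\zeta\|=|(z,v)|$ and $\omega(r)=Lr$.

The set $\mathcal R_\alpha$ is the most that can be concluded from (\ref{bound}). One might expect it to be much larger than $\Omega_\alpha$, because the drift of a plant is time-invariant and has the special form (\ref{drift}). With several inputs, it is not.

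\textbf{Proposition 1}: Let Assumption~2 hold and let $M\ge2$. For every $\alpha>0$,
\begin{equation}\label{main}
\operatorname{int}\mathcal R_\alpha\subset\Omega_\alpha\subset\mathcal R_\alpha.
\end{equation}
Thus an open set is attracted for every plant in $\mathcal P$ if and only if it lies in $\Omega_\alpha$. The same holds if $\mathcal P$ is restricted to $C^\infty$ plants.

\textbf{Proof}: Closed-loop solutions solve (\ref{incl}), so $\Omega_\alpha\subset\mathcal R_\alpha$. For the other inclusion, note that any smooth $W$ with $W(0,0)=0$ and each $W(z,\cdot)$ a diffeomorphism defines a plant
\begin{equation}\label{Wplant}
\dot x=A_cx+BW(x,u),\qquad y=Cx,
\end{equation}
which satisfies Assumption~1 with $z=x$ and $\Gamma=W-Kx$. The choice $W=Dz+u$ has zero drift. If $\bar A$ is not Hurwitz, this plant attracts only a proper subspace and $\operatorname{int}\mathcal R_\alpha$ is empty.

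So let $\bar A$ be Hurwitz, $\zeta_0\notin\Omega_\alpha$ and $\lambda>1$. We shall construct smooth plants in $\mathcal P$ with unbounded solutions that start arbitrarily close to $\lambda\zeta_0$. Letting $\lambda\downarrow1$ then gives $\zeta_0\notin\operatorname{int}\mathcal R_\alpha$. Say that a solution $(\zeta(\cdot),e(\cdot))$ of the linear system (\ref{lin}) has \emph{margin} $\varepsilon>0$ if
\[
|e(t)|+\varepsilon\le\varphi(\zeta')\quad\text{whenever }\|\zeta'-\zeta(t)\|\le\varepsilon.
\]

\emph{Step 1: There is a solution on $[0,\infty)$ from $\lambda\zeta_0$ with a positive margin, $|w(t)|\to\infty$, and $|e(t)|=O(|w(t)|)$ as $t\to\infty$.}

By the Hautus test, $(\bar A,\bar B)$ is controllable. Choose $F$ so that $\bar A+\bar BF$ has distinct positive eigenvalues, none of them an eigenvalue of $A_c$. Each eigenvector then has $w\ne0$. Under the feedback $e=F\zeta$, the direction of a nonzero solution tends to an eigenvector, so $|w|\to\infty$ and $|e|=O(|w|)$. Also $\|\zeta(t)\|/\|\zeta(0)\|$ has a positive lower bound independent of the solution. As $\omega$ is unbounded, there is $r_0$ such that these solutions have margin $1$ whenever $\|\zeta(0)\|\ge r_0$.

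It therefore suffices to reach $\|\zeta\|\ge r_0$ in finite time while $\varphi(\zeta)-|e|$ stays above a positive constant. Uniform continuity of $\varphi$ on compact sets gives a margin on this initial piece.

Let $(\zeta^*,e^*)$ be a maximal solution of (\ref{incl}) from $\zeta_0$ that does not tend to $0$. It never vanishes, since by Gronwall's inequality a solution that reaches $0$ stays there. For $\mu\ge\lambda$ and $r=\|\zeta^*(t)\|$,
\begin{equation}\label{slack}
\varphi(\mu\zeta^*)-|\mu e^*|\ge\mu r\,[\omega(\lambda r)-\omega(r)].
\end{equation}
This has a positive lower bound on compact time intervals. If $\zeta^*$ is unbounded, $(\lambda\zeta^*,\lambda e^*)$ does what is required.

Otherwise $\zeta^*$ is bounded and Lipschitz on $[0,\infty)$. There are then infinitely many disjoint intervals $[t_k-\tau,t_k]$ of a common length on which $r$ lies in a fixed compact subset of $(0,\infty)$. On such an interval, add to $(\mu\zeta^*,\mu e^*)$ the minimum-energy solution of (\ref{lin}) that steers $0$ to $\eta\mu\zeta^*(t_k)$. The added state and input are bounded by $c\eta\mu$, with $c$ independent of $k$, $\eta$ and $\mu$. For small $\eta>0$ the sum satisfies
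\[
\frac{\varphi(\zeta)-|e|}{\mu}\ge(r-c\eta)\,\omega(\lambda(r-c\eta))-r\omega(r)-c\eta.
\]
Fix $\eta$ so small that the right side has a positive lower bound on that compact set. Starting with $\mu=\lambda$, each interval replaces $\mu$ by $(1+\eta)\mu$, and (\ref{slack}) applies between the intervals. Finitely many intervals bring us to $\|\zeta\|\ge r_0$.

\emph{Step 2: Replacement of the input by pulses.} We claim that there is a smooth solution $(\hat\zeta,\hat e)$ of (\ref{lin}), with $\hat\zeta$ uniformly as close to $\zeta$ as we wish, having the following properties. For some $\varepsilon'>0$, some locally finite partition of $[0,\infty)$ into compact intervals $I_j$, and some vectors $e_j,n_j\in\mathbb R^M$:
\begin{itemize}
\item[(a)] $\hat e=\theta_je_j$ on $I_j$, where $\theta_j$ is smooth, takes values in $[0,1]$, and is supported in $\operatorname{int}I_j$;
\item[(b)] $|e_j|+\varepsilon'\le\varphi(\zeta')$ for all $\zeta'$ within $\varepsilon'$ of $\hat\zeta(I_j)$;
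\item[(c)] $n_j^\top e_j=0$, and $n_j^\top\hat w>0$ on $I_j$;
\item[(d)] $\hat\zeta$ is injective, $\|\hat\zeta(t)\|\to\infty$, and $\dot{\hat z}$ never vanishes.
\end{itemize}

Shifting the initial state by $\xi$ adds $\exp(\bar At)\xi$ to the solution, which is uniformly small for small $\xi$. The shifted $w$ has a zero only if $\xi$ is in the image of
\[
(t,z')\mapsto\exp(-\bar At)\big((z',0)-\zeta(t)\big).
\]
This map is locally Lipschitz and $N+1<N+M$, so its image has measure zero. After a small shift we may thus assume a margin $\varepsilon\le1$ and
\[
|w(t)|\ge c_0(1+|e(t)|)\quad\text{for all }t,
\]
with some $c_0>0$.

Let $0<\delta\le c_0$. Take a locally finite partition into cells $I$ on which $\zeta$ and $w$ vary by at most $\delta$ and $\operatorname{length}(I)(1+\sup_I|e|)\le\delta$. Let $\bar e$ be the mean of $e$ on $I$, and $w_I$ the value of $w$ at its left end. Then $c_0(1+|\bar e|)\le2|w_I|$. Write $\bar e=(e^++e^-)/2$ with
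\[
|e^\pm-\bar e|\le\varepsilon/2,\qquad\operatorname{dist}(e^\pm,\mathbb Rw_I)\ge\varepsilon/4.
\]
To do so, take $e^\pm=\bar e$ if this works. Otherwise add to $\bar e$, and subtract from it, a vector of length $\varepsilon/2$ orthogonal to $w_I$. It follows that
\begin{equation}\label{angle}
\operatorname{dist}(w_I,\mathbb Re^\pm)=\frac{|w_I|}{|e^\pm|}\operatorname{dist}(e^\pm,\mathbb Rw_I)\ge\frac{c_0\varepsilon}{8}.
\end{equation}
Let the $I_j$ be the halves of the cells, with $e_j=e^+$ on the first half and $e_j=e^-$ on the second. Let $n_j$ be the unit vector along the component of $w_I$ orthogonal to $e_j$. Choose $\theta_j$ as in (a) with $\sum_j|e_j|\int_{I_j}(1-\theta_j)\le\delta$.

The function $E(t)=\int_0^t(\hat e-e)$ satisfies $|E|\le3\delta$. Integration by parts shows that replacing $e$ by $\hat e$ changes the state by
\[
\bar BE(t)+\int_0^t\bar A\exp(\bar A(t-s))\bar BE(s)\,ds,
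\]
which is $O(\delta)$ uniformly in $t$. Call the new state $\zeta_1$, and put $\hat\zeta(t)=\zeta_1(t)+\exp(\bar At)\xi$ with $\|\xi\|\le\delta$. For small $\delta$, the margin gives (b) with $\varepsilon'=\varepsilon/2$, and (\ref{angle}) gives (c).

The curve $\hat\zeta$ fails to be injective only if
\[
\xi=\big(\exp(\bar At)-\exp(\bar As)\big)^{-1}\big(\zeta_1(s)-\zeta_1(t)\big)
\]
for some $t>s$. The inverse exists because $\bar A$ is Hurwitz. These $\xi$ form a smooth two-parameter family, hence a null set. Likewise, $\dot{\hat z}(t)=0$ means that $\hat\zeta(t)\in\ker[A_c\ \ B]$. This subspace has dimension $M$ by controllability, so the corresponding $\xi$ depend smoothly on $M+1<N+M$ parameters. Almost every $\xi$ therefore gives (d).

\emph{Step 3: Construction of the plant.} Identify $(z,u)$ with the point $(z,Dz+u)$ of $\zeta$-space. Put $\hat u=\hat w-D\hat z$ and $X(z,u)=A_cz+B(Dz+u)$. On $I_j$,
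\[
\dot{\hat z}=X(\hat z,\hat u),\qquad\dot{\hat u}=-\alpha\hat w+\theta_je_j.
\]
By (c), $n_j^\top\hat u$ has a negative derivative on $I_j$, so this component of the input can serve as a clock. The equation $n_j^\top\hat u(\tau)=n_j^\top u$ defines a smooth function $\tau=\tau_j(u)\in\operatorname{int}I_j$ on an open slab of $\mathbb R^M$. For $u$ in this slab, set
\[
\beta_j(z,u)=\theta_j(\tau)\,\frac{\dot{\hat z}(\tau)^\top(z-\hat z(\tau))}{|\dot{\hat z}(\tau)|^2},\qquad\tau=\tau_j(u).
\]
This depends on $u$ only through $n_j^\top u$, so $(\partial_u\beta_j)e_j=0$. At $(\hat z(t),\hat u(t))$ with $t\in\operatorname{int}I_j$,
\begin{equation}\label{oncurve}
\beta_j=0,\qquad(\partial_z\beta_j)X=\theta_j(t).
\end{equation}

Let $\Sigma_j=\hat\zeta(\operatorname{supp}\theta_j)$. By (d), this compact set has positive distance from the closed set $\{\hat\zeta(t):t\notin\operatorname{int}I_j\}$. Choose an open neighborhood $U_j$ of $\Sigma_j$ whose radius is less than half that distance and less than $\varepsilon'$. Shrink it so that its closure lies in the domain of $\beta_j$ and
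\begin{equation}\label{tube}
|e_j|\,|(\partial_z\beta_j)X|\le|e_j|+\varepsilon'/2\quad\text{on }U_j.
\end{equation}
The $U_j$ are pairwise disjoint and locally finite. By (b), none contains the origin. Take smooth functions $0\le\chi_j\le1$, compactly supported in $U_j$ and equal to $1$ near $\Sigma_j$. For small $\delta_j>0$ define
\begin{equation}\label{corr}
W=Dz+u+\sum_j\sigma_je_j,\qquad\sigma_j=\delta_j\chi_j\sin(\beta_j/\delta_j).
\end{equation}
Using a small oscillation to prescribe a derivative is the corrugation idea of convex integration \cite{gromov}.

We first check invertibility. Since $(\partial_u\beta_j)e_j=0$, we have $(\partial_u\sigma_j)e_j=O(\delta_j)$. For small $\delta_j$, the map $u\mapsto u+\sigma_j(z,u)e_j$ thus has Jacobian determinant $1+(\partial_u\sigma_j)e_j>0$ and is an increasing bijection of each line parallel to $e_j$. It is a diffeomorphism equal to the identity outside the section $\{u:(z,u)\in U_j\}$, so it maps that section onto itself. The sections are disjoint. Hence $W(z,\cdot)$ is a diffeomorphism, and (\ref{Wplant}) satisfies Assumption~1.

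Next we check the drift. It vanishes outside the sets $U_j$. On $U_j$ it equals
\begin{align*}
e&=\big[(\partial_z\sigma_j)(X+\sigma_jBe_j)\big]e_j\\
&=\big[\chi_j\cos(\beta_j/\delta_j)(\partial_z\beta_j)X+O(\delta_j)\big]e_j.
\end{align*}
By (\ref{tube}), $|e|\le|e_j|+\varepsilon'$ once $\delta_j$ is small. The point $(z,W(z,u))$ also lies in $U_j$, so (b) gives (\ref{bound}). The plant belongs to $\mathcal P$.

Finally, (\ref{oncurve}) shows that $W(\hat z,\hat u)=\hat w$ and that the drift along the curve is exactly $\theta_je_j=\hat e$. So $\hat\zeta$ is an unbounded closed-loop solution. $\blacksquare$

Regions of the type $\Omega_\alpha$ can be computed by Zubov's method, under the local stability and regularity hypotheses of \cite{cgw}. The radius $\rho_\alpha$ needs no such computation when the norm is adapted to $A_c$. Suppose that $A_c$ is Hurwitz, and take $\nu>0$ and $P\succ0$ with
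\begin{equation}\label{ric}
A_c^\top P+PA_c+\nu P+\nu^{-1}PBB^\top P\preceq0.
\end{equation}
This is the invariant-ellipsoid inequality of \cite{anp}. For small $\nu$, it is solved by letting $\nu P^{-1}$ be the controllability Gramian of $(A_c+\nu I/2,B)$.

\textbf{Proposition 2}: Let Assumption~2 and (\ref{ric}) hold. Take $D=0$, $\|\zeta\|=\max\{(z^\top Pz)^{1/2},|w|\}$, and $\alpha>\omega(0)$.
\begin{enumerate}
\item If $\zeta(0)\ne0$ and $\kappa:=\omega(\|\zeta(0)\|)/\alpha<1$, then along every solution of (\ref{incl}) the norm is nonincreasing and
\[
\|\zeta(t)\|^2\le\kappa^{-1}\exp\big(-(1-\kappa)\min\{\nu,\alpha\}t\big)\|\zeta(0)\|^2.
\]
\item If $M\ge2$, or if $A_c$ has a real eigenvalue, then
\[
\rho_\alpha=\omega^{-1}(\alpha).
\]
\item In all cases,
\[
\omega^{-1}(\alpha)\le\rho_\alpha\le\omega^{-1}\Big(\big(\sqrt\alpha+\sqrt{2|A_c|}\,\big)^2\Big).
\]
\end{enumerate}

\textbf{Proof}: Let $V_z=z^\top Pz$ and $V_w=|w|^2$. Completing squares gives
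\begin{equation}\label{VV}
\dot V_z\le\nu(V_w-V_z),\qquad\dot V_w\le-\alpha V_w+|e|^2/\alpha.
\end{equation}
Wherever $\omega(\|\zeta\|)\le\alpha$, the larger of $V_z$ and $V_w$ has a nonpositive derivative. So $\|\zeta\|$ never increases, the solution is complete, and
\[
\dot V_w\le\alpha\big(\kappa^2\max\{V_z,V_w\}-V_w\big).
\]
Put $V=\max\{\kappa V_z,V_w\}$. If $\kappa V_z\ge V_w$, then $\dot V_z\le-\nu(1-\kappa)V_z$. If $V_w\ge\kappa V_z$, then $\dot V_w\le-\alpha(1-\kappa)V_w$. Since $\kappa\|\zeta\|^2\le V\le\|\zeta\|^2$, this proves 1) and the lower bounds on $\rho_\alpha$.

For $M\ge2$, start at $(0,w_0)$ with $|w_0|=\omega^{-1}(\alpha)$. The input $e\equiv\alpha w_0$ is admissible in (\ref{incl}) and keeps $w=w_0$. By Proposition~1, this point is not interior to $\mathcal R_\alpha$. Hence $\rho_\alpha\le\omega^{-1}(\alpha)$.

For $M=1$, fix $\eta>0$ and let $z_\eta=(\eta I-A_c)^{-1}B$. Let $H:\mathbb R^N\to\mathbb R$ be continuous, positively homogeneous of degree one, and smooth with bounded gradient on $\{H>0\}$, with $H(z_\eta)=1$. Put
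\[
\Lambda=\sup_{H(z)=1}|\nabla H(z)^\top(A_cz+B)|.
\]
Evaluation at $z_\eta$ shows that $\Lambda\ge\eta$. We claim that, if $\Lambda$ is finite,
\begin{equation}\label{single}
\rho_\alpha\le\omega^{-1}\big((1+\alpha/\eta)\Lambda\big).
\end{equation}
Take $r_2>r_1$ with $\omega(r_1)>(1+\alpha/\eta)\Lambda$. Choose smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$ as follows: $\chi_1$ is $0$ up to $r_1$ and $1$ from $r_2$ on, while $\chi_2$ is supported in $[1-\delta,1+\delta]$ and $\chi_2(1)=1$. Set
\[
m(s,w)=(1+\alpha/\eta)\chi_1(s)\chi_2(w/s),
\]
with $m=0$ for $s\le r_1$, and solve $\partial_sG=m(s,G)$, $G(0,u)=u$. As $m$ is smooth and bounded, each $G(s,\cdot)$ is a diffeomorphism of $\mathbb R$. Thus $W(z,u)=G(H(z),u)$ defines a smooth plant (\ref{Wplant}), with drift
\[
e=m(H(z),w)\,\nabla H(z)^\top(A_cz+Bw).
\]
Where $m\ne0$ we have $H>r_1$ and $|w/H-1|\le\delta$. At these points
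\begin{align*}
|e|&\le(1+\alpha/\eta)(\Lambda+O(\delta))|w|,\\
\varphi(\zeta)&\ge\omega((1-\delta)r_1)|w|.
\end{align*}
So the plant is in $\mathcal P$ for small $\delta$.

On the curve $\zeta(t)=r_2\exp(\eta t)(z_\eta,1)$ we have $H=w$ and $e=(\alpha+\eta)w$. This curve is therefore an unbounded closed-loop solution. Along it $\dot V_z>0$, so (\ref{VV}) gives $V_z<V_w$ and $\|\zeta(0)\|=r_2$. Letting $r_1$ and $r_2$ decrease proves (\ref{single}).

For $H(z)=|z|/|z_\eta|$ we get $\Lambda\le|A_c|+|B|/|z_\eta|\le\eta+2|A_c|$. The choice $\eta=\sqrt{2\alpha|A_c|}$ gives 3). If $\ell A_c=-\nu_0\ell$ for a real row vector $\ell\ne0$, then $\nu_0>0$, and $\ell B\ne0$ by controllability. Normalize $\ell B=\eta+\nu_0$ and take $H(z)=\ell z$. Then $\Lambda=\eta$, and $\eta\downarrow0$ completes 2). $\blacksquare$

For power-law bounds, the order of growth does not depend on the choice of norm or of $D$.

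\textbf{Corollary 1}: Let Assumption~2 hold, let $A_c$ be Hurwitz, and let $\omega(r)=L_0+Lr^k$ with $L_0\ge0$ and $L,k>0$. For any $M$, $D$ and norm, there are $c_1,c_2>0$ such that
\[
c_1\alpha^{1/k}\le\rho_\alpha\le c_2\alpha^{1/k}
\]
for all large $\alpha$. In the setting of Proposition~2, $\rho_\alpha=(1+O(\alpha^{-1/2}))(\alpha/L)^{1/k}$.

\textbf{Proof}: The last statement follows from Proposition~2. So does the lower bound, since a bound of this form survives a change of norm and of $D$ after $L_0$ and $L$ are enlarged.

For the upper bound, take a unit vector $n\in\mathbb R^M$ and put $z_1=(I-A_c)^{-1}Bn$. Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, and set
\[
W=Dz+u+\chi(|z|/r)\frac{|z|}{|z_1|}\big((\alpha+1)n-Dz_1\big).
\]
The drift vanishes for $|z|\le r$ and is $O(\alpha\|\zeta\|)$ uniformly in $r$. The plant is thus in $\mathcal P$ when $r$ is a large enough constant times $\alpha^{1/k}$. It has the unbounded solution $(2r/|z_1|)\exp(t)(z_1,n)$. $\blacksquare$

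We close the section by comparing the case $k=1$ with \cite{niu}. There,
\[
K_S=K_L\,\frac{\lambda_{\min}(Q_0)}{2\lambda_{\max}(P_0)},
\]
where $(P_0,Q_0)$ is a Lyapunov pair for the flat loop and $K_L$ does not depend on $\alpha$. Evaluating the Lyapunov equation on an eigenvector gives $K_S\le K_L|\operatorname{Re}s|$ for every eigenvalue $s$ of that loop. As $\alpha\to\infty$, $N$ of these eigenvalues tend to those of $A_c$. So $K_S$ is bounded for every choice of Lyapunov pair, while $\rho_\alpha$ grows linearly.

Our optimality statements refer to the information in (\ref{bound}), and a particular plant may do better. Part 1) of Proposition~2 uses the plant only near the ball $\|\zeta\|\le\|\zeta(0)\|$, so it also applies when the flat coordinates and the bound are valid only there.

\section{Stability Analysis for Polynomial Plants}
The plants constructed above depend on $\alpha$. We now show that the same growth rate governs typical fixed plants of the form
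\begin{equation}\label{poly}
\dot x=Ax+B(a(x)+u),\qquad y=Cx,
\end{equation}
where $a:\mathbb R^N\to\mathbb R^M$ is a polynomial of degree $p\ge2$ with $a(0)=0$. Let $a_p$ be its homogeneous part of degree $p$, and put $q(\mu)=a_p(B\mu)$.

\textbf{Assumption 3}: There are a unit vector $\mu_0\in\mathbb R^M$ and $\lambda_0>0$ with $q(\mu_0)=\lambda_0\mu_0$.

\textbf{Proposition 3}: Let Assumption~2 hold and let $A_c$ be Hurwitz. For the plant (\ref{poly}) under the controller (\ref{dnrc}), there are $c_1,c_2>0$ such that:
\begin{enumerate}
\item For all large $\alpha$, every initial state with $|x|+|u|/\alpha\le c_1\alpha^{1/(p-1)}$ is attracted.
\item Under Assumption~3, for every $\alpha\ge1$ some solution with $u(0)=0$ and $|x(0)|\le c_2\alpha^{1/(p-1)}$ escapes in finite time.
\end{enumerate}

\textbf{Proof}: The controller is $\dot u=-\alpha(u+a(x)+Kx)$. Put $\tilde w=u/\alpha$ and $\tilde z=-A_c^{-1}(x+B\tilde w)$. Then
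\[
\dot{\tilde z}=A_c\tilde z+B\tilde w=-x,\qquad\dot{\tilde w}=-\alpha\tilde w-a(x)-Kx.
\]
Thus $(\tilde z,\tilde w)$ solves (\ref{incl}) with $D=0$ and $\omega(r)=L(1+r^{p-1})$, for some $L$ independent of $\alpha$. Part 1) follows from Proposition~2.

For part 2), let $x(0)=Bm_0$ and $u(0)=0$. Put $J=\int_0^tx$ and $m=m_0+\int_0^t(a(x)+u)$. Integrating the controller, as in the proportional-integral realization of \cite{thl}, gives
\begin{align*}
\dot J&=x=AJ+Bm,\\
\dot m&=a(AJ+Bm)-\alpha(m-m_0+KJ).
\end{align*}
Write $m=r(\mu_0+\psi)$ with $\psi\perp\mu_0$. Take $r(0)=r_0=c_3\alpha^{1/(p-1)}$, where $c_3\ge1$ will be large. Below, $c$ denotes constants independent of $\alpha$ and $c_3$.

Fix a small $\delta_0\le1$. As long as $r\ge r_0$, $|\psi|\le\delta_0$ and $|J|\le r^{1/2}$, we have $\dot m=r^pQ$ with
\[
|Q-q(\mu_0+\psi)|\le c(r^{-1/2}+\alpha r^{1-p})\le\eta(r_0/r)^{1/2},
\]
where $\eta=c(c_3^{-1/2}+c_3^{1-p})$. For small $\delta_0$ and large $c_3$, it follows that
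\begin{equation}\label{blow}
\dot r=r^p\mu_0^\top Q\ge\lambda_0r^p/2
\end{equation}
and $|\dot J|\le cr<\frac{d}{dt}r^{1/2}$. The conditions on $r$ and $J$ therefore persist while $|\psi|\le\delta_0$.

It remains to choose $\psi(0)$ so that $\psi$ stays small. For $M=1$ there is nothing to prove. For $M\ge2$, use the time $s=\log(r/r_0)$, in which
\[
\frac{d\psi}{ds}=\frac{Q}{\mu_0^\top Q}-\mu_0-\psi
=A_0\psi+O\big(|\psi|^2+\eta\exp(-s/2)\big)
\]
for a fixed linear map $A_0$ of $\mu_0^\perp$. Choose $b\in(0,1/2)$ such that $A_0+bI$ has no eigenvalue on the imaginary axis. Then $\tilde\psi=\exp(bs)\psi$ satisfies
\[
d\tilde\psi/ds=(A_0+bI)\tilde\psi+O(|\tilde\psi|^2+\eta).
\]
Split $\tilde\psi=\psi_-+\psi_+$ into stable and unstable parts. Choose inner-product norms $|\cdot|_\pm$ in which the linear flow strictly contracts the first and strictly expands the second. Consider the box $|\psi_-|_-\le\delta$, $|\psi_+|_+\le\delta$, taking first $\delta$ small and then $c_3$ so large that $\eta\le\delta^2$. In the box, $|\psi|<\delta_0$ and the error term is $O(\delta^2)$. Hence $|\psi_-|_-$ strictly decreases when it equals $\delta$, and $|\psi_+|_+$ strictly increases when it equals $\delta$.

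We apply Wa\.zewski's retract argument \cite{hartman} to the disc of initial values $\psi_-=0$, $|\psi_+|_+\le\delta$. Solutions can leave the box only through $|\psi_+|_+=\delta$, and they do so transversally. If the unstable subspace is trivial, no solution leaves. Otherwise, if all of them left, the value of $\psi_+$ at exit would define a continuous retraction of the disc onto its boundary, which is impossible. So some solution stays in the box as long as it exists. By (\ref{blow}) it exists only for a finite time, and $|x(0)|\le2|B|r_0$. $\blacksquare$

\textbf{Corollary 2}: Let Assumption~2 hold, let $A_c$ be Hurwitz, and let $p$ be even. For all $a$ outside a proper algebraic subset of the coefficient space, the largest attracted ball about the origin in the coordinates $(x,u)$ has radius of exact order $\alpha^{1/(p-1)}$ as $\alpha\to\infty$.

\textbf{Proof}: Since $B$ is injective, the linear map $a\mapsto q$ is onto the homogeneous polynomial maps of degree $p$. So, outside a proper algebraic set, the resultant of $q$ is nonzero and $q$ vanishes only at $0$. It suffices to deduce Assumption~3 from this.

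For $M=1$, take $\mu_0=\operatorname{sign}q(1)$. For $M\ge2$ we use a classical degree argument (compare \cite{ky} for $p=2$). The self-map $q/|q|$ of the unit sphere is even, so its degree is even. A map without fixed points is homotopic to the antipodal map and has degree $\pm1$. Hence $q/|q|$ has a fixed point $\mu_0$. $\blacksquare$

These plants are globally regulated at infinite speed, yet have escaping solutions at every finite $\alpha\ge1$. For $p=2$ the derivative $\partial_x\Gamma$ is globally Lipschitz, so the linear growth in $\alpha$ cannot be improved even under that hypothesis.

\section{Examples}
\subsection{Inverted Pendulum}
The pendulum of \cite{niu} linearizes to $\ddot y=c_py+b_pu$, with $c_p=5.886$ for the parameters used there. Its flat model is a double integrator, and $K=[\,2/T^2\ \ 2/T\,]$. The linearization of (\ref{loop}) has the characteristic polynomial
\[
s^3+\alpha s^2+(2\alpha/T-c_p)s+2\alpha/T^2.
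\]
It is Hurwitz for $\alpha>1/T+c_pT/2$, and has a root with positive real part for smaller $\alpha>0$. The flat loop corresponds to $c_p=0$ and is stable for $\alpha>1/T$. At $T=1$ and $\alpha=2$, the flat loop is therefore stable while the controlled pendulum is unstable. The same happens for the linear plant $\ddot y=c_py+u$, which satisfies all the assumptions of \cite{niu}.

The reason is that the estimate $|\partial_x\Gamma|\le L_1|(x,u)|$ in \cite{niu} requires $\partial_x\Gamma(0,0)=0$, which does not follow from Lipschitz continuity. The results above do not need this condition, since a linear part of the drift can be placed in $D$ or in $\omega(0)$.

\subsection{Planar Point Mass}
Let the flat model be $\ddot y=v$ with $y\in\mathbb R^2$ and $T=1$, so that $w=\ddot y+2\dot y+2y$. The form $V_z=3|y|^2+2y^\top\dot y+2|\dot y|^2$ satisfies
\[
\dot V_z+V_z-|w|^2=-|y+2\dot y-w|^2,
\]
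which gives (\ref{ric}) with $\nu=1$. Take $D=0$, $\omega(r)=L_0+Lr$ and $\alpha>L_0$, with the norm of Proposition~2. The set $\{V_z<r^2,\ |w|<r\}$ is then attracted for every plant in $\mathcal P$ if and only if $\alpha\ge L_0+Lr$.

\subsection{Single Integrator}
This example shows that Proposition~1 needs $M\ge2$. Take $A=D=0$, $B=C=T=1$, $\alpha=32$, $\|\zeta\|=\max\{4|z|,|w|\}$ and $\omega(r)=4r$. The inclusion is
\[
\dot z=w-z,\qquad|\dot w+32w|\le\max\{64z^2,4w^2\}.
\]
It has the solution $w\equiv0.8$, $z=0.8+0.1\exp(-t)$. Hence $(0.9,0.8)\notin\Omega_\alpha$.

For $|z|\le1$, $|w|$ decreases when it equals $3$. On the set where $|w|\le3$ and $V:=|z|+|w|/16\le1/5$, we have $\dot V\le-|z|/5-|w|/4$. So the segment $z=0$, $|w|\le3$ lies in $\Omega_\alpha$.

Now take any plant in $\mathcal P$ and the trapezoid $0\le z\le1$, $-3\le w\le z$, in which $z$ is nonincreasing. On the edge $w=z>0$, the drift (\ref{drift}) vanishes and $\dot w-\dot z<0$. A solution can thus leave only through the segment above, and then it converges. If it never leaves, Barbalat's lemma gives $\dot z\to0$. Then $e\to0$, $w\to0$ and $z\to0$. The trapezoid lies in $\mathcal R_\alpha$, and $(0.9,0.8)\in\operatorname{int}\mathcal R_\alpha\setminus\Omega_\alpha$.

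\section{Conclusions}
For globally linearizable plants with at least two inputs, we identified the largest open region of attraction that a superlinear drift bound guarantees for the Newton-Raphson controller, at every speed. When the infinite-speed loop is stable, its radius in an adapted norm is $\omega^{-1}(\alpha)$, and the corresponding growth rate is exact for almost every additive polynomial nonlinearity of even degree. Two single-input questions remain open. We have not characterized the whole guaranteed region, and when $A_c$ has no real eigenvalue we have determined the radius only up to an $O(\sqrt\alpha)$ change in the speed.

\end{document}
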